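\documentclass{ifacconf}

\usepackage{mathptmx}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{definition}{Definition}
\def\endproof{\hfill{$\blacksquare$}}

\def\re{{\rm e}}
\def\rT{{\rm T}}
\def\bA{{\mathbf A}}
\def\bD{{\mathbf D}}
\def\bE{{\mathbf E}}
\def\bI{{\mathbf I}}
\def\bh{{\mathbf h}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cH{{\mathcal H}}
\def\cX{{\mathcal X}}
\def\mR{{\mathbb R}}
\def\cov{{\bf cov}}
\def\var{{\bf var}}
\def\eps{\varepsilon}
\def\<{\leqslant}
\def\>{\geqslant}

\begin{document}

\begin{frontmatter}
\title{Competitive Bounded Real Lemma and Minimax Regret Control for
Linear Discrete Time Varying Systems under Bounded Anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study output feedback control of a finite horizon linear discrete time
varying plant with a quadratic cost, under two rank conditions on its control
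and measurement channels. The probability law of the disturbance is unknown,
apart from an upper bound $a>0$ on its anisotropy, and may be non-Gaussian and
dependent in time. A controller is compared with the best causal, possibly
nonlinear, controller which has the same sensors and knows the law. We give a
necessary and sufficient condition for the cost of a linear controller not to
exceed a given multiple of this benchmark plus a given multiple of the
disturbance energy. The condition covers both the competitive ratio and the
regret. It consists of two cascaded difference Riccati equations and a
determinant inequality. We then prove that if any causal controller, nonlinear
or randomized, meets such a bound, then so does a linear controller whose order
is at most twice that of the plant, whatever the horizon. The largest
anisotropy level at which the bound can be met is found by convex optimization.
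The worst-case regret of the LQG controller is obtained in closed form.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A stochastic control system can perform badly under a non-nominal noise for two
different reasons. The noise may be hard to reject for every controller, or the
controller may be poorly matched to it. Only the second loss is caused by
statistical uncertainty, since only this loss would disappear if the designer
were told the true probability law. A worst-case gain does not separate the two.

The anisotropy-based theory of robust control \citep{SVK_1994,VKS_1996}
measures the uncertainty by the relative entropy of the noise with respect to
the nearest Gaussian white noise with a scalar covariance matrix. Its
performance index, the $a$-anisotropic norm, is the largest root mean square
gain over the disturbances whose anisotropy is at most $a$. For linear discrete
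time varying (LDTV) systems, this norm was computed by \citet{VDK_2006}, and
\citet{MKV_2011} described its sublevel sets by the Anisotropic Norm Bounded
Real Lemma (ANBRL). Lemmas of this kind underlie convex methods of anisotropic
controller design \citep{TKT_2011}. All these results concern the gain itself.

The subject of this paper is the loss due to not knowing the law. Let $J(K,W)$
be the mean square cost of a controller $K$ under a disturbance $W$, and let
$J_*(W)$ be its minimum over all causal controllers. We ask when
\begin{equation}
\label{intro_bound}
    J(K,W)\< cJ_*(W)+\gamma^2\bE(|W|^2)
\end{equation}
for every $W$ of anisotropy at most $a$. For $\gamma=0$, this bounds the
competitive ratio of $K$. For $c=1$, it bounds the regret per unit of
disturbance energy. For $c=0$, it is the inequality decided by ANBRL.

The benchmark $J_*$ brings two difficulties. It is the value of a nonlinear
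filtering problem and is concave in the law of $W$, so that testing
(\ref{intro_bound}) means maximizing a convex functional. Also, no single law is
least favourable for the regret, because the controller tuned to that law has
no regret under it. The usual argument for the optimality of linear
controllers, which exhibits a Gaussian saddle point, is therefore unavailable.

We solve both the analysis and the synthesis problem for finite horizon LDTV
plants with output feedback, under the rank conditions of
Section~\ref{sec:systems}. Theorem~\ref{th:BRL} is an exact state-space test of
(\ref{intro_bound}) for a linear controller. Theorem~\ref{th:minimax} shows
that nonlinear, adaptive and randomized controllers cannot improve on linear
ones, and that $2n$ controller states suffice for a plant of order $n$.
Corollary~\ref{cor:convex} finds the best controller by convex optimization.
The two theorems also treat the relative entropy ball of minimax LQG theory
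\citep{PJD_2000}, taken here with a fixed radius. Theorem~\ref{th:LQG} gives the
exact worst-case regret of the linear quadratic Gaussian (LQG) controller.

Earlier exact results use another benchmark or another class of noises. Linear
or affine controllers are known to minimize the worst-case cost over various
sets of laws \citep{TIKK_2025,FFZFL_2025,NKLF_2026}. Regret-optimal and
competitive control \citep{GH_2023a,GH_2023b,LS_2024} and its distributionally
robust versions \citep{AYB_2023,HKH_2023} use a clairvoyant benchmark which
knows the realization of the noise. The two-parameter form of
(\ref{intro_bound}) is taken from \citet{LS_2024}, and its deterministic version
reappears here at infinite anisotropy. A benchmark which knows only the law
leads to what is called ex-ante regret. It was studied for linear estimation by
\citet{EM_2004}, and its evaluation over Wasserstein balls is NP-hard for
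max-affine losses \citep{FB_2025}. The closest work in control is that of
\citet{FB_2026a,FB_2026b}; see also \citep{DRR_2026}. It gives semidefinite
programs for affine regulators when the uncertainty lies in a common or
drifting one-step law of the noise. \citet{FB_2026a} name nonlinear policies and
partial observation as further problems. We treat both, for a different
uncertainty class, which constrains the joint law of the whole disturbance and
makes the benchmark itself nonlinear. We know of no earlier exact solution for
such an entropy-constrained class.

Several of the tools are classical. The penalized problem in
Section~\ref{sec:BRL} is a risk-seeking problem of the type solved by
\citet{W_1981}, and static lower bounds on the minimum mean square error over
relative entropy balls are given by \citet{DFZP_2019}. The Gaussian replacement
in Section~\ref{sec:minimax} follows an idea used for feedback channels
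\citep{CP_1989}. It is combined with the purification theorem of
\citet{DWW_1951}.

Section~\ref{sec:systems} describes the plants and controllers.
Sections~\ref{sec:anisotropy} and~\ref{sec:bound} recall the anisotropy
functional and define the performance bound. Section~\ref{sec:BRL} proves the
bounded real lemma, Section~\ref{sec:minimax} finds the structure of the minimax
controller, and Section~\ref{sec:convex} computes it. The LQG controller is
examined in Section~\ref{sec:LQG}, and Section~\ref{sec:conclusion} concludes. A
subsidiary lemma on side information is proved in the Appendix.

\section{Class of plants and controllers}
\label{sec:systems}

The plant has an $n$-dimensional state $x_k$, an $m$-dimensional disturbance
$w_k$, a control $u_k$, a regulated output $z_k$ and a $p$-dimensional
measurement $y_k$, with $p\> 1$. For $k=0,\ldots,N$,
\begin{align}
\label{plant_x}
    x_{k+1} & = A_kx_k+B_kw_k+B_k^uu_k,\qquad x_0=0,\\
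\label{plant_z}
    z_k & = C_kx_k+D_kw_k+D_k^uu_k,\\
\label{plant_y}
    y_k & = C_k^yx_k+D_k^yw_k.
\end{align}
We write $y_{j:k}$ for the column of $y_j,\ldots,y_k$, and use capital letters
for whole signals, so that $W:=w_{0:N}$ has dimension $\ell:=m(N+1)$. Then
\begin{equation}
\label{stacked}
    Z=F_{11}W+F_{12}U,\qquad Y=F_{21}W+F_{22}U,
\end{equation}
where the four matrices are block lower triangular and $F_{22}$ has zero
diagonal blocks. Throughout, we assume that
\begin{equation}
\label{ranks}
\begin{array}{l}
    F_{12}\ \mbox{has full column rank},\\
    D_0^y,\ldots,D_N^y\ \mbox{have full row rank}.
\end{array}
\end{equation}
The first condition holds, for example, if every $D_k^u$ has full column rank.
Filtering is the special case $B_k^u=0$, $D_k^u=-I$.

A \emph{controller} $K$ makes each $u_k$ a Borel function of $y_{0:k}$ and,
possibly, of a random seed independent of $W$.

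Two triangular factorizations simplify the problem. By (\ref{ranks}), $F_{21}$
has full row rank. Orthonormalizing its rows in their natural order gives
$p$-dimensional linear functions $\nu_0,\ldots,\nu_N$ of $W$ such that
$\nu_{0:k}$ and $(F_{21}W)_{0:k}$ determine each other. In particular, $\nu_k$
depends only on $w_{0:k}$. We add a block $\nu_{N+1}$, which is absent if
$m=p$, so as to make the map $W\mapsto\nu_{0:N+1}$ orthogonal. Since
$F_{21}W=Y-F_{22}U$, induction on $k$ shows that controllers can equivalently be
specified by making $u_k$ a function of $\nu_{0:k}$ and the seed. The
\emph{linear} controllers are parameterized \citep{BBN_2006} by block lower
triangular matrices $X$:
\begin{equation}
\label{Youla}
    U=XF_{21}W=(I+XF_{22})^{-1}XY.
\end{equation}
The corresponding closed-loop system is $Z=FW$, with
\begin{equation}
\label{F}
    F:=F_{11}+F_{12}XF_{21}.
\end{equation}

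Next, $F_{12}^{\rT}F_{12}=G^{\rT}G$ for a nonsingular lower triangular matrix
$G$. The matrix $V:=F_{12}G^{-1}$ is block lower triangular and has orthonormal
columns. With
$$
    T:=-V^{\rT}F_{11},\qquad H:=(I-VV^{\rT})F_{11},
$$
we have $V^{\rT}Z=GU-TW$ and
\begin{equation}
\label{square}
    |Z|^2=|GU-TW|^2+|HW|^2.
\end{equation}
Thus $|HW|^2$ is the cost of the clairvoyant control. The $k$th block row of $T$
is denoted by $T_k$. We also write $\|v\|_M^2:=v^{\rT}Mv$, and $\|M\|$ for the
operator norm of a matrix.

\section{Anisotropy of the disturbance}
\label{sec:anisotropy}

A \emph{disturbance} is a square integrable absolutely continuous random vector
$W$ in $\mR^{\ell}$. Its relative entropy with respect to the standard Gaussian
white noise $W^{\circ}$ is
\begin{equation}
\label{D}
    \bD(W):=\frac{\ell}{2}\ln(2\pi)+\frac12\bE(|W|^2)-\bh(W),
\end{equation}
where $\bh$ is the differential entropy \citep{CT_2006}.

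\begin{definition}
\citep{VDK_2006} The anisotropy of $W$ is
\begin{equation}
\label{A}
    \bA(W):=\min_{\lambda>0}\bD(\lambda W)
    =\frac{\ell}{2}\ln\frac{2\pi\re\,\bE(|W|^2)}{\ell}-\bh(W).
\end{equation}
\end{definition}

The class $\{\bA(W)\< a\}$ is therefore the union of all rescalings of the
relative entropy ball $\{\bD(W)\< a\}$. Since the relative entropy with respect
to any Gaussian law is nonnegative,
\begin{equation}
\label{Gibbs}
    2\bh(W)\<\ell\ln(2\pi)+\bE(\|W\|_S^2)-\ln\det S
\end{equation}
for every $S\succ0$. Equality holds for the zero mean Gaussian law with
covariance matrix $S^{-1}$. The choice $S=I/2$ gives
\begin{equation}
\label{energy}
    \bE(|W|^2)\< 4\bD(W)+2\ell\ln2.
\end{equation}
We will also use the following invariance. If $e_k$ differs from $\nu_k$ by a
Borel function of $\nu_{0:k-1}$, for $k=0,\ldots,N+1$, then
$W\mapsto e:=e_{0:N+1}$ is a bijection which preserves the Lebesgue measure.
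Hence,
\begin{equation}
\label{shear}
    \bh(e)=\bh(W).
\end{equation}

\section{Competitive performance bound}
\label{sec:bound}

Let $J(K,W):=\bE(|Z|^2)$, and let $J_*(W)$ be the minimum of this cost over all
controllers. Both $G$ and $G^{-1}$ are causal. By (\ref{square}), the minimum is
therefore achieved by $(GU)_k=\bE(T_kW\mid\nu_{0:k})$, and
\begin{align}
\nonumber
    J_*(W)={}&\sum_{k=0}^N\bE\big(|T_kW-\bE(T_kW\mid\nu_{0:k})|^2\big)\\
\label{Jstar}
    &+\bE(|HW|^2).
\end{align}
We call the minimizer the \emph{informed controller} for $W$. It is linear if
$W$ is Gaussian with zero mean, and is nonlinear in general. We fix $c>0$ and
$\gamma\> 0$ and define the excess cost
$$
    \Delta(K,W):=J(K,W)-cJ_*(W)-\gamma^2\bE(|W|^2).
$$

\begin{definition}
A controller $K$ is $(c,\gamma)$-competitive at level $a$ if
$\Delta(K,W)\< 0$ for all disturbances with $\bA(W)\< a$.
\end{definition}

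The counterpart of this property for the relative entropy ball is measured by
\begin{equation}
\label{rho}
    \rho_a(K):=\sup\{\Delta(K,W):\ \bD(W)\< a\}.
\end{equation}
For $c=1$ and $\gamma=0$, this is the worst-case ex-ante regret over the ball.
Since $\bA\<\bD$, every controller which is $(c,\gamma)$-competitive at level
$a$ has $\rho_a(K)\< 0$. For linear controllers the converse also holds, in
view of (\ref{A}) and the identity $\Delta(K,\lambda W)=\lambda^2\Delta(K,W)$.

With a linear controller we associate the matrix
\begin{equation}
\label{Lambda}
    \Lambda:=F^{\rT}F-cH^{\rT}H-\gamma^2I.
\end{equation}
It follows from (\ref{Jstar}) that
\begin{equation}
\label{crude}
    \Delta(K,W)\<\bE(W^{\rT}\Lambda W)
\end{equation}
and, if $\bE W=0$ and $\mu\in\mR^{\ell}$ is a constant vector,
\begin{equation}
\label{shift}
    \Delta(K,W+\mu)=\Delta(K,W)+\mu^{\rT}\Lambda\mu.
\end{equation}
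Hence, $K$ is competitive at all levels if and only if $\Lambda\preccurlyeq0$,
which is the deterministic bound against the clairvoyant control. In this case
we set $q_+:=+\infty$. Otherwise, $q_+$ is the reciprocal of the largest
eigenvalue of $\Lambda$.

\section{Competitive bounded real lemma}
\label{sec:BRL}

Let the closed-loop system (\ref{F}) have a realization
$A_k^F,B_k^F,C_k^F,D_k^F$, with state $\chi_k$ and $\chi_0=0$. We run it side by
side with a copy of the plant (\ref{plant_x})--(\ref{plant_y}) which has the
same disturbance and a free control. The joint state is $\xi:=(\chi,x)$ and the
joint input is $s:=(w,u)$. The matrices
$$
    \cA_k:=\begin{bmatrix}A_k^F&0&B_k^F&0\\0&A_k&B_k&B_k^u\end{bmatrix},
    \quad
    \cC_k:=\begin{bmatrix}0&C_k^y&D_k^y&0\\0&0&0&I\end{bmatrix}
$$
map $(\xi_k,s_k)$ to $\xi_{k+1}$ and to $(y_k,u_k)$, respectively. For a
parameter $q>0$, let $\Theta_k$ be the symmetric matrix of the quadratic form
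\begin{align}
\nonumber
    (\xi,s)\mapsto{}&(1+q\gamma^2)|w|^2-q|C_k^F\chi+D_k^Fw|^2\\
\label{Theta}
    &+qc|C_kx+D_kw+D_k^uu|^2.
\end{align}
Starting from $P_{N+1}=0$, and as long as $M_k\succ0$, the backward Riccati
equation
\begin{equation}
\label{backward}
    \begin{bmatrix}
        P_k+L_k^{\rT}M_kL_k&-L_k^{\rT}M_k\\-M_kL_k&M_k
    \end{bmatrix}
    =\Theta_k+\cA_k^{\rT}P_{k+1}\cA_k,
\end{equation}
partitioned according to $(\xi,s)$, defines $M_k$, $L_k$ and $P_k$ in turn. Its
solution drives the forward Riccati equation
\begin{align}
\label{forward1}
    \Pi_k&=\begin{bmatrix}I\\L_k\end{bmatrix}\Sigma_k
           \begin{bmatrix}I\\L_k\end{bmatrix}^{\rT}
           +\begin{bmatrix}0&0\\0&M_k^{-1}\end{bmatrix},\\
\label{forward2}
    \Omega_k&=\cC_k\Pi_k\cC_k^{\rT},\\
\label{forward3}
    \Sigma_{k+1}&=\cA_k(\Pi_k-\Pi_k\cC_k^{\rT}\Omega_k^{-1}\cC_k\Pi_k)\cA_k^{\rT},
\end{align}
with $\Sigma_0=0$. Here, $\Omega_k\succ0$ by (\ref{ranks}). Let $\Upsilon_k$ be
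the Schur complement of the leading $(p\times p)$-block in $\Omega_k$, and let
\begin{equation}
\label{phi}
    \varphi(q):=\frac12\sum_{k=0}^N(\ln\det M_k+\ln\det\Upsilon_k).
\end{equation}

\begin{thm}
\label{th:BRL}
Suppose (\ref{ranks}) holds, $K$ is a linear controller, and $a>0$, $c>0$,
$\gamma\> 0$. The matrices $M_0,\ldots,M_N$ are all positive definite if and
only if $q<q_+$. If $q_+=+\infty$, then $K$ is $(c,\gamma)$-competitive at every
level. If $q_+<+\infty$, then $K$ is $(c,\gamma)$-competitive at level $a$ if
and only if
\begin{equation}
\label{test}
    \sup_{0<q<q_+}\varphi(q)\> a.
\end{equation}
In the latter case, $q_+<+\infty$, we also have
\begin{equation}
\label{value}
    \rho_a(K)=\inf_{0<q<q_+}\frac{2(a-\varphi(q))}{q},
\end{equation}
and the supremum in (\ref{rho}) is unchanged if $W$ is restricted to Gaussian
vectors with arbitrary means.
\end{thm}

The two Riccati equations run in opposite directions but are not coupled, since
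the first does not involve the second. For a controller of fixed order, one
value of $\varphi$ therefore takes $O(N)$ operations. The identity
(\ref{variational}) below shows that $\varphi$ is concave, so that (\ref{test})
is a scalar concave maximization.

\begin{pf}
\emph{Step 1: a triangular factorization.} The sum of the forms (\ref{Theta})
over time is a quadratic form in the free variables $(W,U)$:
\begin{align}
\nonumber
    Q(W,U):={}&(1+q\gamma^2)|W|^2-q|FW|^2\\
\nonumber
    &+qc|F_{11}W+F_{12}U|^2\\
\label{Q}
    ={}&W^{\rT}(I-q\Lambda)W+qc|GU-TW|^2.
\end{align}
It is positive definite if and only if $q<q_+$. For such $q$, we arrange the
variables in the order in which a controller meets them, with the unobserved
block last:
\begin{equation}
\label{order}
    \nu_0,\ u_0,\ \nu_1,\ u_1,\ \ldots,\ \nu_N,\ u_N,\ \nu_{N+1}.
\end{equation}
Completing squares from right to left gives
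\begin{equation}
\label{LDL}
    Q=\sum_{k=0}^{N+1}\|e_k\|_{S_k}^2+\sum_{k=0}^N\|\eps_k\|_{R_k}^2,
\end{equation}
with $S_k\succ0$ and $R_k\succ0$. Here, $e_k$ and $\eps_k$ are obtained from
$\nu_k$ and $u_k$, respectively, by subtracting linear functions of their
predecessors in (\ref{order}). All the coefficients are continuous in $q$. Until
Step~4, we let $\varphi(q)$ stand for
\begin{equation}
\label{phiS}
    \varphi(q)=\frac12\sum_{k=0}^{N+1}\ln\det S_k.
\end{equation}

\emph{Step 2: the penalized problem.} We claim that
\begin{equation}
\label{variational}
    \min_W\Big(\bD(W)-\frac q2\Delta(K,W)\Big)=\varphi(q).
\end{equation}
Let $\bD(W)<+\infty$, and let $U$ be produced by the informed controller for
$W$. By (\ref{D}) and (\ref{Q}),
\begin{equation}
\label{DQ}
    2\bD(W)-q\Delta(K,W)=\bE Q(W,U)-2\bh(W)+\ell\ln(2\pi).
\end{equation}
Since $u_{0:k-1}$ is a function of $\nu_{0:k-1}$, the vector $e$ satisfies
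(\ref{shear}). We discard the second sum in (\ref{LDL}) and apply (\ref{Gibbs})
to $e$ with $S={\rm diag}(S_0,\ldots,S_{N+1})$. This bounds the right-hand side
of (\ref{DQ}) from below by $2\varphi(q)$.

Conversely, let the $e_k$ be independent zero mean Gaussian vectors with
covariance matrices $S_k^{-1}$, and let all $\eps_k=0$. These relations define a
zero mean Gaussian disturbance $W_q$ and a causal control $U$, for which the
right-hand side of (\ref{DQ}) equals $2\varphi(q)$. The cost of this control is
at least $J_*(W_q)$, so the left-hand side is at most $2\varphi(q)$. Thus
(\ref{variational}) holds, with the minimum at $W_q$.

\emph{Step 3: absence of a duality gap.} Let $q_+<+\infty$. By
(\ref{variational}), $\rho_a(K)$ does not exceed the infimum in (\ref{value}).
The choice $W=W^{\circ}$ in (\ref{variational}) gives
\begin{equation}
\label{near0}
    \varphi(q)\<-q\Delta(K,W^{\circ})/2.
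\end{equation}
In combination with (\ref{crude}) and (\ref{energy}), this yields
$$
    2\bD(W_q)\<-q\Delta(K,W^{\circ})+\frac{q}{q_+}(4\bD(W_q)+2\ell\ln2).
$$
Hence, the continuous function $\bD(W_q)$ tends to zero with $q$. If it takes
the value $a$ at some $q$, then $\Delta(K,W_q)=2(a-\varphi(q))/q$, which proves
(\ref{value}). Otherwise, $\bD(W_q)<a$ for all $q<q_+$. Let $\mu$ be an
eigenvector of $\Lambda$ with eigenvalue $1/q_+$, scaled so that
$|\mu|^2=2(a-\bD(W_q))$. Then $\bD(W_q+\mu)=a$ and, by (\ref{shift}),
\begin{align*}
    \Delta(K,W_q+\mu)
    &=\frac{2(\bD(W_q)-\varphi(q))}{q}+\frac{2(a-\bD(W_q))}{q_+}\\
    &\>\frac{2(a-\varphi(q))}{q}-2a\Big(\frac1q-\frac1{q_+}\Big).
\end{align*}
Letting $q\to q_+$ proves (\ref{value}). Only Gaussian disturbances have been
used for the lower bound.

The controller is competitive at level $a$ if and only if the infimum in
(\ref{value}) is nonpositive. This is equivalent to (\ref{test}), because $q$ is
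bounded above and, by (\ref{near0}), is bounded away from zero on the set where
$\varphi(q)\> a/2$.

\emph{Step 4: the state-space form.} Suppose $M_j\succ0$ for all $j>k$. For an
input which vanishes before time $k$ and satisfies $s_j=L_j\xi_j$ for $j>k$,
equation (\ref{backward}) gives $Q=s_k^{\rT}M_ks_k$. By backward induction,
positive definiteness of $Q$ implies that of all the $M_k$. Conversely, if all
$M_k\succ0$, then summation of (\ref{backward}) over time gives the positive
definite form
\begin{equation}
\label{QM}
    Q=\sum_{k=0}^N\|s_k-L_k\xi_k\|_{M_k}^2.
\end{equation}
This proves the first assertion, and the case $q_+=+\infty$ follows from
(\ref{crude}).

The changes of variables in (\ref{LDL}) and (\ref{QM}) have determinants
$\pm1$. Therefore,
\begin{equation}
\label{dets}
    \prod_{k=0}^{N+1}\det S_k\prod_{k=0}^N\det R_k=\prod_{k=0}^N\det M_k.
\end{equation}
Now give $(W,U)$ the Gaussian density proportional to $\re^{-Q/2}$. By
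(\ref{QM}), the vectors $s_k-L_k\xi_k$ are independent, with covariance matrices
$M_k^{-1}$. Thus (\ref{forward1})--(\ref{forward3}) are the covariance equations
of the Kalman filter for the observations $(y_k,u_k)$, and
$$
    \Upsilon_k=\cov(u_k\mid y_{0:k},u_{0:k-1}).
$$
The conditioning variables are equivalent to $(\nu_{0:k},u_{0:k-1})$, so that
$\Upsilon_k=R_k^{-1}$ by (\ref{LDL}). In view of (\ref{dets}), the functions
(\ref{phi}) and (\ref{phiS}) coincide.
\endproof
\end{pf}

The relation to ANBRL is seen from the Gaussian law of Step~4. By (\ref{Q}),
under this law $GU$ is the sum of $TW$ and an independent white noise of
variance $1/(qc)$, and
$$
    \varphi(q)=\frac12\ln\det(I-q\Lambda)
    +\sum_{k=0}^N\bI(W;u_k\mid y_{0:k},u_{0:k-1}),
$$
where $\bI$ is the conditional mutual information. The sum is a directed
information in the sense of \citet{M_1990}, conditioned causally on the
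measurements, and vanishes as $c\to0$. With $q':=q/(1+q\gamma^2)$, the remaining
term becomes
$\frac12\ln\det(I-q'F^{\rT}F)-\frac{\ell}{2}\ln(1-q'\gamma^2)$, the function
which is compared with $a$ by \citet{MKV_2011}.

\section{Structure of the minimax controller}
\label{sec:minimax}

\begin{thm}
\label{th:minimax}
Suppose (\ref{ranks}) holds, and $a>0$, $c>0$, $\gamma\> 0$. Then $\rho_a$ has a
minimizer $K_*$ over all controllers, including nonlinear and randomized ones.
The minimizer is unique up to null sets, is linear, and has an LDTV realization
with at most $2n$ states. If any controller is $(c,\gamma)$-competitive at level
$a$, then so is $K_*$.
\end{thm}

The non-Gaussian laws in the uncertainty class play an essential part in the
proof. The theorem makes no claim about narrower classes, such as stationary
Gaussian noises, where learning may help.

In place of a single least favourable law, we use a random one. A \emph{Gaussian
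pair} is a decomposition $W=\mu+W'$ into independent zero mean Gaussian vectors,
with $\cov(W')\succ0$. Let $W_{\mu}$ denote a disturbance whose law is the
conditional law of $W$ given $\mu$. The pair is \emph{admissible} if
\begin{equation}
\label{admissible}
    \bE\,\bD(W_{\mu})=\frac{\ell}{2}\ln(2\pi)+\frac12\bE(|W|^2)-\bh(W')\< a.
\end{equation}
The excess cost, averaged over $\mu$, is
\begin{equation}
\label{averaged}
    \overline{\Delta}(K):=J(K,W)-c\,\bE J_*(W_{\mu})-\gamma^2\bE(|W|^2).
\end{equation}
Thus $\mu$ is side information which the benchmark has and $K$ has not.
Individual laws $W_{\mu}$ may lie outside the relative entropy ball.
Nevertheless, Lemma~\ref{lem:purification} of the Appendix shows that
\begin{equation}
\label{purified}
    \overline{\Delta}(K)\<\rho_a(K)
\end{equation}
for every admissible pair and every controller.

\begin{pf}
On linear controllers, $\rho_a$ is a convex function of $X$. It is finite by
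(\ref{energy}). It tends to infinity with $X$, because so does
$\Delta(K,W^{\circ})$ in view of (\ref{ranks}). Hence, it has a minimum value
$\rho$ over linear controllers, achieved at some $K_*$ with parameter $X_*$.

\emph{Step 1: nearly least favourable pairs.} We show that for every $\delta>0$
there is an admissible pair such that
\begin{equation}
\label{lf}
    \overline{\Delta}(K)\>\rho-\delta\quad\mbox{for all controllers }K.
\end{equation}
The closed sets $\{X:\Delta(K,W)\<\rho-\delta\}$, indexed by the disturbances
with $\bD(W)\< a$, have empty intersection, and the set indexed by $W^{\circ}$
is compact. Hence, finitely many of them, indexed by disturbances $W^i$, have
empty intersection. By the theorem of the alternative for convex inequalities
\citep[Theorem~21.1]{R_1970}, there are weights $\pi_i\> 0$ with unit sum such
that
\begin{equation}
\label{mixed}
    \sum_i\pi_i\Delta(K,W^i)\>\rho-\delta
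    \quad\mbox{for all linear }K.
\end{equation}

Let $U^i$ be the informed control for $W^i$. Let $(W,U)$ be a zero mean Gaussian
vector whose covariance matrix is the $\pi$-average of the second-moment
matrices of $(W^i,U^i)$. We regress each of its blocks in (\ref{order}) linearly
on the preceding ones, and denote the residuals of $\nu_k$ and $u_k$ by $e_k$
and $\eps_k$. All these residuals are independent.

The linear map which produces $e$ from $(W,U)$ produces a vector $e^i$ from
$(W^i,U^i)$, with $\bh(e^i)=\bh(W^i)$ by (\ref{shear}). The $\pi$-average of the
second-moment matrices of the $e^i$ is $\cov(e)$. This matrix is nonsingular
because the $e^i$ are absolutely continuous. Averaging (\ref{Gibbs}) with
$S=\cov(e)^{-1}$ gives
$$
    \sum_i\pi_i\bh(W^i)\<\bh(e).
$$
By solving the regression equations recursively, we obtain $W=\mu+W'$, where
$\mu$ is a linear function of $\eps$ and $W'$ is the image of $e$ under a matrix
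with determinant $\pm1$. This is a Gaussian pair with $\bh(W')=\bh(e)$. It is
admissible, since
$$
    \bE\,\bD(W_{\mu})\<\sum_i\pi_i\bD(W^i)\< a.
$$
Given $\eps$, the disturbance has the law of $W_{\mu}$, and $u_k$ is an affine
function of $\nu_{0:k}$. Therefore,
$$
    \bE J_*(W_{\mu})\<\bE(|F_{11}W+F_{12}U|^2)=\sum_i\pi_iJ_*(W^i).
$$
For linear $K$, the other two terms in (\ref{averaged}) depend only on second
moments, so that (\ref{mixed}) implies $\overline{\Delta}(K)\>\rho-\delta$.
Since $W$ is Gaussian with zero mean, $J(K,W)$ is minimized by a linear
controller. This proves (\ref{lf}).

\emph{Step 2: optimality and uniqueness.} By (\ref{purified}) and (\ref{lf}),
$\rho_a(K)\>\rho$ for every controller, so that $K_*$ is a minimizer. The last
assertion of the theorem now follows from the remarks after (\ref{rho}).

Take any admissible pairs which satisfy (\ref{lf}), with $\delta\to0$. Let
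$K_{\delta}$ be the informed controller for the Gaussian vector $W$ of the pair,
with parameter $X_{\delta}$ and control $U_{\delta}$. If $K$ is any minimizer,
with control $U$, then (\ref{square}), (\ref{purified}) and (\ref{lf}) give
\begin{equation}
\label{close}
    \bE(|G(U-U_{\delta})|^2)
    =\overline{\Delta}(K)-\overline{\Delta}(K_{\delta})\<\delta.
\end{equation}
Since $\bh(W)\>\bh(W')$, we have $\bD(W)\< a$. The eigenvalues of $\cov(W)$
therefore lie in a compact subinterval of $(0,+\infty)$ which depends only on
$a$, and the densities of all these vectors $W$ dominate a fixed positive
multiple of a fixed Gaussian density. By (\ref{close}), $U_{\delta}\to U$ in
mean square with respect to that density and the seed. Hence, the minimizer is
unique, and
\begin{equation}
\label{Xlimit}
    X_{\delta}\to X_*.
\end{equation}

\emph{Step 3: the effect of the future on the past.} Fix $1\< k\< N$. The
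superscripts $-$ and $+$ will refer to the time intervals $[0,k-1]$ and $[k,N]$.
Let $\Psi$ be the matrix, with $n$ columns, which maps $x_k$ to the free
response $Z^+$. The columns of $F_{11}^{+-}$ and $F_{12}^{+-}$ belong to its
range. The block $V^{++}$ has orthonormal columns and the same range as
$F_{12}^{++}$. For a deterministic future disturbance $v$, put
$$
    \omega(v):=(I-V^{++}(V^{++})^{\rT})F_{11}^{++}v,
    \qquad
    \theta(v):=\Psi^{\rT}\omega(v).
$$
The linear map $\theta$ takes values in $\mR^n$. If $\theta(v)=0$, then
$(0,\omega(v))$ is orthogonal to all the columns of $F_{12}$ and to the past
columns of $F_{11}$. Also,
$$
    F_{11}(0,v)=(0,\omega(v))+V\big(0,(V^{++})^{\rT}F_{11}^{++}v\big).
$$
It follows that $H(0,v)=(0,\omega(v))$ and, since $H^{\rT}H=F_{11}^{\rT}H$,
\begin{equation}
\label{invisible}
    (T(0,v))^-=0,\quad (H^{\rT}H(0,v))^-=0
    \quad\mbox{if }\theta(v)=0.
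\end{equation}

\emph{Step 4: reduction of the predictable part.} Consider an admissible pair
which satisfies (\ref{lf}), and let
$$
    \widehat W:=\bE(W^+\mid\nu_{0:k-1}),
    \qquad
    \eta:=\widehat W-\bE(\widehat W\mid\theta(\widehat W)).
$$
The vector $\eta$ is a linear function of $\nu_{0:k-1}$, is uncorrelated with
$W^+-\eta$, and satisfies $\theta(\eta)=0$. We replace it by a copy $\eta'$
which is independent of $(\mu,W')$:
$$
    \widetilde W:=W+(0,\eta'-\eta).
$$
Write $(0,\eta)=\Gamma W$. The matrix $\Gamma$ maps the past into the future, so
that $\det(I-\Gamma)=1$. Thus $\widetilde W$ is the sum of the Gaussian pair
$$
    (I-\Gamma)\mu+(0,\eta'),\qquad (I-\Gamma)W',
$$
whose second member has the entropy $\bh(W')$.

We have $\widetilde W^-=W^-$ and $\cov(\widetilde W^+)=\cov(W^+)$. Hence,
$\bE(|W|^2)$ is unchanged and the new pair is admissible. The quantity
$\bE(|HW|^2)$ is also unchanged, since by (\ref{invisible}) neither $\eta$ nor
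$\eta'$ contributes to its cross term between the past and the future.

It remains to compare the estimation errors in (\ref{Jstar}). For $j<k$, both
$\nu_{0:j}$ and, by (\ref{invisible}), $T_jW$ are unchanged, and $\eta'$ is
independent of them and of $\mu$. For $j\> k$, once $\eta'$ is given, the old
and the new vectors $\nu_{0:j}$ determine each other and the difference
$T_j\widetilde W-T_jW$. Therefore, the errors with $(\mu,\eta')$ known equal the
old errors with $\mu$ known, and $\bE J_*(W_{\mu})$ is unchanged. Likewise, the
errors with only $\eta'$ known equal the old errors without side information, so
that $J_*(\widetilde W)\> J_*(W)$.

The new pair thus satisfies (\ref{lf}). In addition,
$\bE(\widetilde W^+\mid\nu_{0:k-1})=\widehat W-\eta$ is a linear function of the
$n$-dimensional vector $\theta(\widehat W)$.

\emph{Step 5: the order of the controller.} Let $K_{\delta}$ be the informed
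controller for the disturbance constructed in Step~4, from which we now drop the
tilde. In its closed loop, put
$$
    \zeta:=(x_k,W^+),\qquad \widehat\zeta:=\bE(\zeta\mid Y^-).
$$
By Step~4, $\widehat\zeta$ is a linear function of $Y^-$ of rank at most $2n$.
The controller satisfies $\bE((V^{\rT}Z)_j\mid y_{0:j})=0$ for all $j$. Since
$(V^{\rT}Z)^+=(V^{++})^{\rT}Z^+$, both
$$
    (V^{\rT}Z)^+-G^{++}U^+\quad\mbox{and}\quad Y^+-F_{22}^{++}U^+
$$
are linear functions of $\zeta$. The Gaussian vector $\zeta-\widehat\zeta$ is
independent of $Y^-$. Hence, for $j\> k$, the estimate $\bE(\zeta\mid y_{0:j})$
is a linear function of $\widehat\zeta$, $y_{k:j}$ and $u_{k:j-1}$. By induction
on $j$, the control $u_j$ is a linear function of $\widehat\zeta$ and $y_{k:j}$.

The vector $Y$ has a nonsingular covariance matrix, so this almost sure relation
determines the coefficients of the controller. Thus the block of
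$(I+X_{\delta}F_{22})^{-1}X_{\delta}$ which maps $Y^-$ to $U^+$ has rank at most
$2n$. By (\ref{Xlimit}), which holds for any choice of the pairs, the same is
true for $X_*$, and the time $k$ was arbitrary. Finally, a block lower
triangular matrix has an LDTV realization whose state dimension at each time
equals the rank of its past-to-future block at that time
\citep[Chapter~5]{DV_1998}.
\endproof
\end{pf}

\section{Convex synthesis}
\label{sec:convex}

Whether some linear controller has $\Lambda\preccurlyeq0$ is a linear matrix
inequality in $X$, by (\ref{F}), (\ref{Lambda}) and a Schur complement. Such a
controller is competitive at all levels. For the remaining case, consider a
scalar $q$, a block lower triangular matrix $\widetilde X$, and matrices
$\Xi_0,\ldots,\Xi_{N+1}\succ0$. For each $k=0,\ldots,N+1$, we require the
quadratic form
\begin{align}
\nonumber
    &(1+q\gamma^2)|W|^2+qc|F_{11}W+F_{12}U|^2-\|\nu_k\|_{\Xi_k}^2\\
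\label{LMI}
    &\qquad+2v^{\rT}(qF_{11}+F_{12}\widetilde XF_{21})W+q|v|^2
\end{align}
in $(W,U,v)$ to be positive definite on the subspace
\begin{equation}
\label{subspace}
    \nu_{0:k-1}=0,\qquad u_{0:k-1}=0.
\end{equation}
These are linear matrix inequalities in $(q,\widetilde X,\Xi_k)$. Let
\begin{equation}
\label{maxdet}
    a_*:=\sup\ \frac12\sum_{k=0}^{N+1}\ln\det\Xi_k
\end{equation}
subject to them. This is a convex determinant maximization problem
\citep{VBW_1998}.

\begin{cor}
\label{cor:convex}
Suppose (\ref{ranks}) holds, $c>0$, $\gamma\> 0$, and no linear controller has
$\Lambda\preccurlyeq0$. Then $a_*<+\infty$, and a $(c,\gamma)$-competitive
controller at level $a>0$ exists if and only if $a\< a_*$. Every feasible point
with objective value at least $a$ gives such a controller, with
$X=\widetilde X/q$. If $a_*>0$, then the competitive controller at level $a_*$
is unique, has at most $2n$ states, and its parameter is the limit of
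$\widetilde X/q$ along any maximizing sequence.
\end{cor}

\begin{pf}
Feasibility requires $q>0$. The minimum of (\ref{LMI}) over $v$ is then
$Q-\|\nu_k\|_{\Xi_k}^2$, where $Q$ corresponds to $X=\widetilde X/q$. The
constraint for $k=0$ forces $q<q_+$. By (\ref{LDL}), the minimum of $Q$ on the
subspace (\ref{subspace}), with $\nu_k$ fixed, is $\|\nu_k\|_{S_k}^2$. The
constraints are therefore equivalent to $0<q<q_+$ and $\Xi_k\prec S_k$ for all
$k$, and $a_*$ is the supremum of $\varphi(q)$ over $q$ and $X$.

Let $\cX_a$ be the set of parameters of the linear controllers which are
competitive at level $a>0$. It is closed, and it is bounded because
$\Delta(K,W^{\circ})\< 0$ on it. By Theorem~\ref{th:BRL},
$\cX_a=\{X:\sup_q\varphi(q)\> a\}$. Hence, $\cX_a$ is nonempty for $a<a_*$, is
empty for $a>a_*$, and is the intersection of the sets $\cX_{a'}$ with
$0<a'<a$. If $a_*$ were infinite, compactness would give a controller which is
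competitive at all levels, contrary to the assumption. If $a_*>0$, compactness
also shows that $\cX_{a_*}$ is nonempty. By Theorem~\ref{th:minimax}, nonlinear
controllers do not extend the range of levels.

At $a=a_*>0$, the minimum of $\rho_a$ is zero, since a negative value in
(\ref{value}) would give $\varphi(q)>a_*$. Every competitive controller at this
level is thus the minimizer $K_*$. A maximizing sequence eventually stays in
each of the compact sets $\cX_a$ with $a<a_*$, and so converges to their only
common point.
\endproof
\end{pf}

The competitive property is monotone in $c$ and $\gamma$. The minimax ratio or
regret at a given level $a$ can therefore be found by bisection.

\section{Performance of the LQG controller}
\label{sec:LQG}

Let $K_0$ be the LQG controller, that is, the informed controller for
$W^{\circ}$. We split $T=T^{\circ}+E$, where $T_k^{\circ}W$ depends only on
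$\nu_{0:k}$ and $E_kW$ depends only on $\nu_{k+1:N+1}$. Then $K_0$ is given by
$GU=T^{\circ}W$, and its closed-loop system satisfies
$F^{\rT}F-H^{\rT}H=E^{\rT}E$. Thus $\|E\|^2$ is the deterministic worst-case
regret of $K_0$ against the clairvoyant control, per unit of disturbance energy.

\begin{thm}
\label{th:LQG}
Suppose (\ref{ranks}) holds and $a>0$, and let
\begin{equation}
\label{gamma0}
    \gamma_0:=\|E\|\sqrt{1-\re^{-2a/\ell}}.
\end{equation}
\begin{itemize}
\item[(a)]
$K_0$ is $(1,\gamma)$-competitive at level $a$ if and only if
$\gamma\>\gamma_0$.
\item[(b)]
If any controller is $(1,\gamma)$-competitive at level $a$, then
$\gamma\>\gamma_0/\lceil\log_2(N+2)\rceil$.
\item[(c)]
$K_0$ is $(\re^{2a},0)$-competitive at level $a$. There is a plant for which no
controller is $(c,0)$-competitive at this level with $c<\re^{2a}$.
\end{itemize}
\end{thm}

Assertion (a) is in the spirit of the Gaussian transportation inequality
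\citep{T_1996}. It shows that the regret $\gamma_0^2$ grows only linearly in $a$
near $a=0$.

\begin{pf}
(a) If $\gamma\>\|E\|$, then $\Lambda\preccurlyeq0$. Otherwise,
$q_+=1/(\|E\|^2-\gamma^2)$. With $\lambda:=1+q\gamma^2$ and $g:=GU-T^{\circ}W$,
\begin{align*}
    Q&=\lambda|W|^2-q|EW|^2+q|g-EW|^2\\
     &=\lambda\Big|W-\frac{q}{\lambda}E^{\rT}g\Big|^2
       +qg^{\rT}\Big(I-\frac{q}{\lambda}EE^{\rT}\Big)g.
\end{align*}
The last term is nonnegative for $q<q_+$. The $\nu_k$-component of $E^{\rT}g$
depends only on $g_{0:k-1}$, which vanishes on the subspace (\ref{subspace}).
Hence, $Q\>\lambda|\nu_k|^2$ on this subspace, with equality when $g=0$ and the
other blocks $\nu_j$ vanish. Thus $S_k=\lambda I$ for all $k$, and
$$
    \sup_q\varphi(q)=\frac{\ell}{2}\ln(1+q_+\gamma^2)
    =-\frac{\ell}{2}\ln\Big(1-\frac{\gamma^2}{\|E\|^2}\Big).
$$
It remains to apply Theorem~\ref{th:BRL}.

(b) By Theorem~\ref{th:minimax}, the controller may be assumed linear. Let
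$E_X:=T-GXF_{21}$. Take $W=W^{\circ}+\mu$, where $\mu$ is a leading right
singular vector of $E_X$ with $|\mu|^2=\ell(\re^{2a/\ell}-1)$. Then $\bA(W)=a$
and $J(K,W)-J_*(W)\>|E_X\mu|^2$, whence
$$
    \gamma^2\>\|E_X\|^2\frac{|\mu|^2}{\ell+|\mu|^2}
    =\|E_X\|^2(1-\re^{-2a/\ell}).
$$
In the coordinates $\nu$, the matrix $E$ is the strictly upper block triangular
part of $E_X$. We use the standard dyadic estimate of triangular truncation
\citep{KP_1970}. Repeated halving of the $N+2$ block indices represents $E$ as a
sum of $\lceil\log_2(N+2)\rceil$ matrices, each of which consists of submatrices
of $E_X$ in disjoint rows and columns. Each summand has norm at most $\|E_X\|$,
which proves (b).

(c) We scale $W$ so that $\bD(W)=\bA(W)\< a$. Let $t$ be a nonzero entry of
$E_kW$, normalized to be a linear functional of unit norm. Under white noise,
$t$ is standard Gaussian and independent of $\nu_{0:k}$. The monotonicity and
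chain rule of the relative entropy, followed by the Gaussian bound on the
conditional entropy and Jensen's inequality, give
\begin{align*}
    2a&\>\bE(t^2)-1-\bE\ln\var(t\mid\nu_{0:k})\\
      &\>\ln\bE(t^2)-\ln\bE\,\var(t\mid\nu_{0:k}).
\end{align*}
Hence, $\bE(t^2)\<\re^{2a}\bE\,\var(t\mid\nu_{0:k})$. Summation over the entries
of $EW$ and comparison with (\ref{Jstar}) yield $J(K_0,W)\<\re^{2a}J_*(W)$.

For the last claim, let $N=0$, $W=(\nu_0,\nu_1)\in\mR^2$, $y_0=\nu_0$ and
$z_0=u_0-\nu_1$. Let $\nu_0$ be standard Gaussian, and let $\nu_1$ be an
independent Gaussian variable with variance $\re^{-2a}$ and mean
$\pm\sqrt{1-\re^{-2a}}$. For both signs, $\bA(W)=a$ and $J_*(W)=\re^{-2a}$. The
average of the two costs of any controller is at least $1$.
\endproof
\end{pf}

The logarithmic order in (b) cannot be improved uniformly over plants and
levels. Let $y_k=w_k$ be scalar. Let the plant store its inputs, so that its
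order grows with $N$, and let its only nonzero output be $z_N=U-TW$. Here, the
$(j,k)$th entry of $T$ is $1/(k-j)$ for $j\ne k$, and the diagonal is zero. By
Hilbert's inequality, $\|T\|\<\pi$, so that the control $U=0$ is
$(1,\pi)$-competitive at every level. Testing $E$ on the vector of ones gives
$\|E\|\>\ln(N+1)-1$. Hence, at level $a=\ell$, the threshold (\ref{gamma0})
grows logarithmically with $N$.

\section{Conclusion}
\label{sec:conclusion}

For finite horizon LDTV plants which satisfy the rank conditions (\ref{ranks}),
we have determined how much is lost by knowing only a bound on the anisotropy of
the noise instead of its law. For a linear controller, this loss is
characterized exactly by two cascaded Riccati equations and a determinant
inequality. The criterion contains ANBRL and the deterministic regret and
competitive bounds as limiting cases.

The least possible loss is achieved by a linear controller with at most $2n$
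states, although both the competing controllers and the benchmark may be
nonlinear. This controller is computed by convex optimization.

The convex problem has $O(N^2)$ variables, so that the synthesis, unlike the
analysis, is not recursive in time. We have not treated the infinite horizon
case, nor shown that the order $2n$ is necessary.

\appendix
\section{Elimination of side information}

The side information of a Gaussian pair can be encoded in the first measurement
at no cost in relative entropy. We use the following theorem of
\citet{DWW_1951}. Let $g$ be a probability density on $\mR^p$, let $r_i$ be
finitely many nonnegative Borel functions with unit sum, and let $\phi_j$ be
finitely many functions integrable with weight $g$. Then there is a partition of
$\mR^p$ into Borel sets $O_i$ such that
\begin{equation}
\label{DWW}
    \int_{O_i}\phi_jg=\int_{\mR^p}r_i\phi_jg
    \quad\mbox{for all }i,j.
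\end{equation}

\begin{lem}
\label{lem:purification}
Under (\ref{ranks}), every admissible Gaussian pair and every controller $K$
satisfy $\overline{\Delta}(K)\<\rho_a(K)$.
\end{lem}

\begin{pf}
Take a real number $b<\overline{\Delta}(K)$. Let $\psi(w)$ be the cost $|Z|^2$
of $K$ for $W=w$, averaged over the seed. Let $\Delta_{\tau}(W)$ be the excess
cost with $\psi$ replaced by $\min(\psi,\tau)$. By monotone convergence, $\tau$
can be chosen so that $\bE\Delta_{\tau}(W_{\mu})>b$.

The mean of the integrable random vector
$(\bD(W_{\mu}),\Delta_{\tau}(W_{\mu}))$ in $\mR^2$ belongs to the convex hull
of its range. Hence, there are finitely many Gaussian disturbances $W^i$ and
weights $\pi_i>0$ with unit sum such that
\begin{equation}
\label{finite}
    \sum_i\pi_i\bD(W^i)\< a,\qquad \sum_i\pi_i\Delta_{\tau}(W^i)>b.
\end{equation}
Write the density of $W^i$ as $g_i(\nu_0)f_i(\nu_{1:N+1}\mid\nu_0)$, and let
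$g:=\sum_i\pi_ig_i$. Let $d_i(\nu_0)$ be the relative entropy of
$f_i(\cdot\mid\nu_0)$ with respect to the standard Gaussian law. Let $Z^i$ be
the output produced by $W^i$ and its informed controller $K^i$, which is affine,
and put
$$
    \beta_i(\nu_0):=
    \bE\big(\min(\psi(W^i),\tau)-c|Z^i|^2-\gamma^2|W^i|^2\,\big|\,\nu_0\big).
$$
The functions $d_i$ and $\beta_i$ grow at most quadratically and are therefore
integrable with weight $g$. We apply (\ref{DWW}) to them, with
$r_i:=\pi_ig_i/g$, and define a disturbance $W^{\sharp}$ by the density
$$
    g(\nu_0)f_i(\nu_{1:N+1}\mid\nu_0)\quad\mbox{for }\nu_0\in O_i.
$$
Write $\bD(g)$ for the relative entropy of a density on $\mR^p$ with respect to
the standard Gaussian one. By the chain rule, convexity and (\ref{finite}),
\begin{align*}
    \bD(W^{\sharp})&=\bD(g)+\sum_i\int_{O_i}d_ig\\
    &\<\sum_i\pi_i\Big(\bD(g_i)+\int_{\mR^p}d_ig_i\Big)
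    =\sum_i\pi_i\bD(W^i)\< a.
\end{align*}
The controller which finds $i$ from $\nu_0\in O_i$ and then acts as $K^i$ is
causal, so its cost is at least $J_*(W^{\sharp})$. Consequently,
$$
    \Delta(K,W^{\sharp})\>\sum_i\int_{O_i}\beta_ig
    =\sum_i\pi_i\Delta_{\tau}(W^i)>b.
$$
Thus $\rho_a(K)>b$, and it remains to let $b$ increase to
$\overline{\Delta}(K)$.
\endproof
\end{pf}

\end{document}
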